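\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,float}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xlag}{X_{\mathrm{LAG}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}

\title{A short proof of the likelihood theorem for minimal state-space Vector Autoregressive models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Nguyen's theorem on the model
$y_t=\sum_{i=1}^p HF^{i-1}Gx_{t-i}+\epsilon_t$, where $F$ is a nilpotent Jordan matrix. The theorem eliminates $H$ and reduces estimation to minimizing a ratio of two determinants in $G$. We identify the block matrix in its statement with the controllability matrix of $(F,G)$, which removes the calculations with sub-blocks. The optimality of the least squares estimate and the determinant ratio then follow together from one line about volumes. We also correct the printed gradient and Hessian. The appendix proves the realization theorem of Kalman on which the model rests.
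\end{abstract}

\section{Introduction}
A Vector Autoregressive model with exogenous variables (VARX) relates a $k$-vector $y_t$ to the past of an $m$-vector $x_t$:
$$y_t=\Phi_1x_{t-1}+\cdots+\Phi_px_{t-p}+\epsilon_t.$$
The choice $x_t=y_t$ gives an ordinary VAR. By (Kalman 1965), the coefficients have a minimal realization
$$\Phi_i=HF^{i-1}G$$
in which $F$ is a Jordan matrix and $F^p=0$. With Gaussian noise, maximum likelihood estimation amounts to minimizing the determinant of the residual covariance. The main result of (Nguyen 2019), Theorem 1 there, carries out this minimization in $H$ for fixed $F$ and $G$. Up to a constant factor, the minimum is
$$\cR(G)=\frac{\det(\kappa(G)A\kappa(G)')}{\det(\kappa(G)B\kappa(G)')}.$$
Here $A$ and $B$ depend only on the data, and $\kappa(G)$ is assembled from sub-blocks of $G$. The theorem also gives a rank criterion for $\kappa(G)$ and the first two derivatives of $\log\cR$.

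Our proof rests on two observations. The first is that
$$\kappa(G)=[\,F^{p-1}G,\ \ldots,\ FG,\ G\,].$$
The second is that the volume spanned jointly by the regressors and the residuals does not depend on $H$. This volume is at most the product of their separate volumes, and equality holds when the normal equations do. A single bound therefore identifies both the minimizer and the minimum. Table~\ref{tab:steps} compares this argument with the original one, which is the only earlier proof of the theorem that we know.

\begin{table}[H]
\centering\small
\begin{tabular}{|p{2.9cm}|p{6cm}|p{4.6cm}|}
\hline
Step & (Nguyen 2019) & This paper\\
\hline\hline
Regressor & Each $\Phi_i$ is expanded as a double sum over sub-blocks and matched with $\kappa$ & $H\kappa(G)=[\Phi_p,\ldots,\Phi_1]$\\
\hline
Rank of $\kappa(G)$ & Induction on the sub-blocks of a null vector & Iterate $\R^n=\im G+F\R^n$\\
\hline
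Optimality of $H$ & Left as routine. The usual argument completes the square and uses monotonicity of $\det$ on positive semidefinite matrices & The inequality in (\ref{eq:chain})\\
\hline
Determinant ratio & Schur's determinant formula, applied twice & The equalities in the same line\\
\hline
Derivatives & Jacobi's formula & The same, written out and corrected\\
\hline
\end{tabular}
\caption{The steps of the two proofs.}
\label{tab:steps}
\end{table}

The paper contains:
\begin{itemize}
\item A proof of the theorem for every Jordan structure. It consists of Propositions~\ref{prop:volume} and~\ref{prop:kappa} and the paragraphs after Theorem~\ref{th:main}.
\item A one-line proof that $\cR$ is invariant under the invertible matrices commuting with $F$.
\item An example showing that the printed derivative formulas need the corrections made here.
\end{itemize}

The ingredients are classical. Proposition~\ref{prop:volume} is the inequality of (Fischer 1908), with the geometric proof that can be found in (Gantmacher 1959, Chapter IX). The rank criterion is the controllability test for Jordan forms (Kalman 1965; Chen and Desoer 1968; Hautus 1969), and we prove it by the iteration familiar from Nakayama's lemma. Our contribution is the reduction of Nguyen's theorem to these two facts, both of which are proved below.

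All matrices are real. A prime denotes the transpose and $\im$ denotes the column space. We follow Nguyen's notation where possible.

\section{Reduced-rank regression and volumes}
When $p=1$ we have $F=0$, and the model is the reduced-rank regression of (Anderson 1951), studied for time series in (Velu, Reinsel, and Wichern 1986). Its determinant ratio is derived in (Johansen 1995) by Schur complements, and Nguyen follows that derivation. The ratio is an instance of the vector alienation coefficient of (Hotelling 1936), which compares volumes. We work with the volumes directly.

For a matrix $W$, let $\Gamma(W)=\det(WW')$, the squared volume spanned by its rows. We write $\Gamma(Z;E)$ when $W$ consists of $Z$ stacked on top of $E$. Multiplying $W$ on the left by a matrix of determinant one does not change $\Gamma(W)$. In particular, $\Gamma(Z;E)$ is unchanged by a \emph{shear}, that is, by subtracting from one of the two blocks a left multiple of the other.

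\begin{proposition}\label{prop:volume}
We have $\Gamma(Z;E)\le\Gamma(Z)\Gamma(E)$, with equality if $EZ'=0$. When $\Gamma(Z;E)>0$, equality holds only if $EZ'=0$.
\end{proposition}

\begin{proof}
Subtract from each row of a matrix $W$ its orthogonal projection on the span of the rows above it. This operation has determinant one and makes the rows orthogonal. Hence $\Gamma(W)$ is the product of the squared distances from each row to the span of the rows above it. Placing $Z$ above $E$ enlarges these spans for the rows of $E$, so their distances cannot increase. This proves the inequality.

Let $u_j$ be the component of the $j$th row of $E$ orthogonal to the earlier rows of $E$. The $j$th distance stays equal to $|u_j|$ exactly when $u_jZ'=0$. The $u_j$ span the row space of $E$, so both statements about equality follow.
\end{proof}

\section{The realization and its controllability matrix}
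Fix nonnegative integers $d_1,\ldots,d_p$ with $d_p>0$, and put $n=\sum_r rd_r$. Let $K(r,d)$ be the $r\times r$ block matrix with $I_d$ on the block superdiagonal and zeros elsewhere. Set
$$F=K(p,d_p)\oplus\cdots\oplus K(1,d_1),$$
omitting the terms with $d_r=0$. A vector in $\R^n$ splits into groups, one for each $r$. Group $r$ has $r$ blocks of size $d_r$, in positions $(r,0),\ldots,(r,r-1)$ from top to bottom. Within each group, $F$ moves the blocks up one position and puts zero at the bottom. Thus $F^p=0$.

The row blocks of an $n\times m$ matrix $G$ in group $r$ are named $G_{r,r-1},\ldots,G_{r,0}$ from top to bottom. The bottom blocks $G_{r,0}$, stacked together, form $G_{:,0}$. Nguyen defines the $n\times pm$ matrix $\kappa(G)$, with column blocks indexed by $i=p,\ldots,1$, by
\begin{equation}\label{eq:def}
\kappa(G)_{(r,l),i}=\begin{cases}G_{r,r-l-i}&\text{if } i\le r-l,\\ 0&\text{otherwise.}\end{cases}
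\end{equation}
For $p=2$ this reads
$$G=\begin{bmatrix}G_{2,1}\\G_{2,0}\\G_{1,0}\end{bmatrix},\qquad
\kappa(G)=\begin{bmatrix}G_{2,0}&G_{2,1}\\0&G_{2,0}\\0&G_{1,0}\end{bmatrix}=[\,FG,\ G\,].$$
The pattern is the same for all $p$.

\begin{proposition}\label{prop:kappa}
For every $G$,
\begin{equation}\label{eq:ctrb}
\kappa(G)=[\,F^{p-1}G,\ \ldots,\ FG,\ G\,].
\end{equation}
This matrix has full row rank if and only if $G_{:,0}$ does.
\end{proposition}

\begin{proof}
In (\ref{eq:def}), column block $i=1$ is $G$. Increasing $i$ by one moves each group up one position and puts zero at the bottom, as $F$ does. This gives (\ref{eq:ctrb}).

The space $F\R^n$ consists of the vectors whose bottom blocks all vanish. So $G_{:,0}$ has full row rank exactly when $\R^n=\im G+F\R^n$. Substituting this equation into itself and using $F^p=0$, we get
$$\R^n=\im G+\im FG+F^2\R^n=\cdots=\im G+\cdots+\im F^{p-1}G=\im\kappa(G).$$
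The converse holds because $\im\kappa(G)\subset\im G+F\R^n$.
\end{proof}

\section{Least squares estimates for VARX}
Let $Y$ be the $k\times T$ matrix with columns $y_1,\ldots,y_T$, and let $L^iX$ be the $m\times T$ matrix with columns $x_{1-i},\ldots,x_{T-i}$. Put
$$\Xlag=\begin{bmatrix}L^pX\\ \vdots\\ LX\end{bmatrix},\qquad
B=\Xlag\Xlag',\qquad A=B-\Xlag Y'(YY')^{-1}Y\Xlag',$$
where $A$ is defined when $YY'$ is invertible. For a $k\times n$ matrix $H$, the matrix of residuals is
$$E=Y-\sum_{i=1}^pHF^{i-1}G\,L^iX,$$
and the residual covariance is $EE'/T$.

The original statement tacitly assumes that the inverses appearing in it exist. We assume no more, and we indicate which inverse each part needs.

\begin{theorem}[Nguyen 2019, Theorem 1, corrected]\label{th:main}
Fix $G$. Write $\kappa=\kappa(G)$, and $M_U=\kappa U\kappa'$ for $U=A,B$.
\begin{enumerate}
\item[(a)] We have $E=Y-H\kappa\Xlag$. If $G_{:,0}$ has full row rank, so does $\kappa$.

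\item[(b)] If $M_B$ is invertible, then $\det(EE')$ is minimized over $H$ by
$$H(G)=Y\Xlag'\kappa'M_B^{-1}.$$
The minimum is
\begin{equation}\label{eq:min}
\det\big(YY'-Y\Xlag'\kappa'M_B^{-1}\kappa\Xlag Y'\big),
\end{equation}
and if it is positive there is no other minimizer.

\item[(c)] If $YY'$ is also invertible, then (\ref{eq:min}) equals $\det(YY')\,\cR(G)$, where
$$\cR(G)=\frac{\det(\kappa A\kappa')}{\det(\kappa B\kappa')}.$$
Hence (\ref{eq:min}) and $\cR$ have the same minimizers in $G$.

\item[(d)] If $M_A$ is invertible as well, the derivative of $\log\cR$ in the direction $\eta$ is
\begin{equation}\label{eq:grad}
2\Tr\big(M_A^{-1}\kappa A\kappa(\eta)'\big)-2\Tr\big(M_B^{-1}\kappa B\kappa(\eta)'\big).
\end{equation}
Its Hessian in the directions $\psi,\eta$ is $\cH(A,G,\psi,\eta)-\cH(B,G,\psi,\eta)$, where
\begin{equation}\label{eq:hess}
\begin{aligned}
\cH(U,G,\psi,\eta)={}&2\Tr\big(M_U^{-1}\kappa(\psi)U\kappa(\eta)'\big)\\
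&-2\Tr\big(M_U^{-1}[\kappa U\kappa(\psi)'+\kappa(\psi)U\kappa']M_U^{-1}\kappa U\kappa(\eta)'\big).
\end{aligned}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is immediate from Proposition~\ref{prop:kappa}.

For (b) and (c), put $Z=\kappa\Xlag$, so that $E=Y-HZ$ and $ZZ'=M_B$. When $YY'$ is invertible, put also $\tilde X=\Xlag-\Xlag Y'(YY')^{-1}Y$, so that $\tilde XY'=0$ and $\tilde X\tilde X'=A$. Then
\begin{equation}\label{eq:chain}
\det(M_B)\det(EE')\ \ge\ \Gamma(Z;E)=\Gamma(Z;Y)=\Gamma(\kappa\tilde X;Y)=\det(M_A)\det(YY').
\end{equation}
The two outer steps are Proposition~\ref{prop:volume}, and the two inner steps are shears.

The first two steps do not use $(YY')^{-1}$, and they give a lower bound independent of $H$. The bound is attained when $(Y-HZ)Z'=0$, that is, at $H=H(G)$. If it is positive, it is attained only there. At this point $EE'=EY'=YY'-H(G)ZY'$, whose determinant is (\ref{eq:min}). This proves (b). The two ends of (\ref{eq:chain}), now equal, give (c).

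For (d), the map $G\mapsto\kappa(G)$ is linear, so the derivative of $M_U$ in the direction $\eta$ is $\kappa U\kappa(\eta)'+\kappa(\eta)U\kappa'$. Since $U$ and $M_U$ are symmetric, Jacobi's formula $d\log\det M=\Tr(M^{-1}dM)$ gives
$$\nabla_\eta\log\det M_U=2\Tr\big(M_U^{-1}\kappa U\kappa(\eta)'\big).$$
Differentiating this in the direction $\psi$, with $d(M^{-1})=-M^{-1}(dM)M^{-1}$, gives (\ref{eq:hess}). Now subtract the case $U=B$ from the case $U=A$.
\end{proof}

In the usual situation, the rows of $\Xlag$ and $Y$ together are linearly independent. Then $\tilde X$ also has independent rows, so $A$, $B$ and $YY'$ are positive definite. By (a), the whole theorem, including uniqueness, then applies to every $G$ for which $G_{:,0}$ has full row rank.

\section{Equivalent realizations}
Nguyen obtains the invariance of the likelihood from a blockwise description of the matrices commuting with $F$. With (\ref{eq:ctrb}), that description is not needed for this purpose.

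\begin{proposition}
If $S$ is invertible and $SF=FS$, then $\kappa(SG)=S\kappa(G)$, and $\cR(SG)=\cR(G)$ whenever $\cR(G)$ is defined.
\end{proposition}

\begin{proof}
Use $F^iSG=SF^iG$ in (\ref{eq:ctrb}). Both determinants in $\cR$ are multiplied by $(\det S)^2$.
\end{proof}

\section{An example}
Theorem~\ref{th:main} corrects three formulas of the original statement. The last factor $Y$ in (\ref{eq:min}) is printed there without its transpose. The factor $B$ before $\kappa(\eta)'$ in (\ref{eq:grad}) is missing, although it is present in Table 1 of that paper. Finally, in place of (\ref{eq:hess}) one finds
\begin{equation}\label{eq:printed}
2\Tr\big(M_U^{-1}[\kappa U\kappa(\psi)'+\kappa(\psi)U\kappa']-M_U^{-1}\kappa(\psi)U\kappa(\eta)'\big).
\end{equation}
The sizes of the matrices force the first correction. To see that the other two are necessary, take $p=k=d_1=1$, $m=2$, and
$$\Xlag=\begin{bmatrix}2&0&0\\0&2&0\end{bmatrix},\qquad Y=\begin{bmatrix}1&0&1\end{bmatrix}.$$
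Then $A=\operatorname{diag}(2,4)$ and $B=4I_2$. Along the line $G=(1,t)$,
$$\log\cR(G)=\log\frac{2+4t^2}{4+4t^2}=-\log2+t^2+O(t^4).$$
So at $G=(1,0)$ the Hessian in the directions $\psi=\eta=(0,1)$ is $2$. Formula (\ref{eq:hess}) gives $4-2=2$, whereas (\ref{eq:printed}) gives $-4+2=-2$.

At the same point, the derivative in the direction $\eta=G$ vanishes, because $\cR$ is invariant under scaling. Formula (\ref{eq:grad}) gives $0$, but without the factor $B$ it gives $3/2$.

\section{Discussion}
\subsection{The rank of $H$}
As in the original theorem, $H$ ranges over all $k\times n$ matrices. Let $H_{:,0}$ consist of the column blocks of $H$ in the positions $(r,0)$. A minimal realization requires $H_{:,0}$ to have full column rank, as the appendix shows, and $H(G)$ need not satisfy this. When $\sum_r d_r\le k$, the matrices that do satisfy it are dense, so (\ref{eq:min}) is also the infimum over them.

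\subsection{Other structured regressions}
The proof of (b), (c) and (d) uses only that $E=Y-H\kappa\Xlag$ with $\kappa$ linear in the parameters. It therefore also covers Nguyen's extension to the polynomial product model of (Velu, Reinsel, and Wichern 1986), where $\kappa$ is replaced by a banded block Toeplitz matrix.

\appendix
\section{Kalman's realization theorem}
The realization is a hypothesis of Nguyen's theorem, so its existence was not used above. For completeness we prove it by the classical Hankel matrix argument, which goes back to (Ho and Kalman 1966).

Suppose $\Phi_p\ne0$, and set $\Phi_i=0$ for $i>p$. A \emph{realization} is a triple $(H,F,G)$, with $F$ any square matrix, such that $\Phi_i=HF^{i-1}G$ for all $i\ge1$. It is \emph{minimal} if the size of $F$ is as small as possible.

\begin{proposition}[Kalman 1965]
There is a minimal realization with $F=K(p,d_p)\oplus\cdots\oplus K(1,d_1)$ and $d_p>0$. A realization with $F$ of this form is minimal if and only if $G_{:,0}$ has full row rank and $H_{:,0}$ has full column rank.
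\end{proposition}

\begin{proof}
Let $C_i$ be the block column with entries $\Phi_i,\ldots,\Phi_{i+p-1}$, and let $C=[C_p,\ldots,C_1]$. Every realization satisfies
\begin{equation}\label{eq:hankel}
C=\begin{bmatrix}H\\HF\\ \vdots\\HF^{p-1}\end{bmatrix}[\,F^{p-1}G,\ \ldots,\ G\,],
\end{equation}
so its size is at least $\rank C$.

The upward block shift on $\R^{pk}$ sends $C_i$ to $C_{i+1}$, and $C_{p+1}=0$, so the shift preserves $\im C$. Let $F$ be its restriction to $\im C$, let $G=C_1$, and let $H$ read off the top block. This is a realization of size $\rank C$, hence a minimal one. We have $F^p=0$, and $F^{p-1}\neq0$ since $\Phi_p\ne0$. A suitably ordered Jordan basis therefore puts $F$ in the stated form.

It follows that a realization of size $n$ is minimal exactly when $\rank C=n$, that is, when both factors in (\ref{eq:hankel}) have rank $n$. By Proposition~\ref{prop:kappa}, the right factor has rank $n$ exactly when $G_{:,0}$ has full row rank. The same argument applies to $(F',H')$ with top and bottom exchanged, since $F'$ shifts the blocks down. It shows that the left factor has rank $n$ exactly when $H_{:,0}$ has full column rank.
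\end{proof}

\section*{Bibliography}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}}
\item Anderson, T. W. (1951). Estimating linear restrictions on regression coefficients for multivariate normal distributions. \emph{Ann. Math. Statist.} 22, 327--351.
\item Chen, C. T. and C. A. Desoer (1968). A proof of controllability of Jordan form state equations. \emph{IEEE Trans. Automat. Control} 13, 195--196.
\item Fischer, E. (1908). \"Uber den Hadamardschen Determinantensatz. \emph{Arch. Math. Phys.} (3) 13, 32--40.
\item Gantmacher, F. R. (1959). \emph{The Theory of Matrices}, Vol. 1. Chelsea.
\item Hautus, M. L. J. (1969). Controllability and observability conditions of linear autonomous systems. \emph{Indag. Math.} 31, 443--448.
\item Ho, B. L. and R. E. Kalman (1966). Effective construction of linear state-variable models from input/output functions. \emph{Regelungstechnik} 14, 545--548.
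\item Hotelling, H. (1936). Relations between two sets of variates. \emph{Biometrika} 28, 321--377.
\item Johansen, S. (1995). \emph{Likelihood-Based Inference in Cointegrated Vector Autoregressive Models}. Oxford University Press.
\item Kalman, R. E. (1965). Irreducible realizations and the degree of a rational matrix. \emph{J. Soc. Indust. Appl. Math.} 13, 520--544.
\item Nguyen, D. (2019). A theorem of Kalman and minimal state-space realization of Vector Autoregressive Models. arXiv:1910.02546.
\item Velu, R. P., G. C. Reinsel, and D. W. Wichern (1986). Reduced rank models for multiple time series. \emph{Biometrika} 73, 105--118.
\end{list}

\end{document}
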